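\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,algorithm,algpseudocode,hyperref}
\newcommand{\ba}{\mathbf a}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\sA}{\mathsf A}
\newcommand{\sR}{\mathsf R}
\newcommand{\ii}{\mathrm i}
\newcommand{\bphi}{\boldsymbol\varphi}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Learning the interaction kernel without learning the network:\\ a square-root law for interacting particle systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
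We determine how many trajectories of $N$ interacting agents are needed to learn their interaction kernel when the weighted network is unknown and arbitrary. Existing methods estimate the two jointly, which takes order $N$ trajectories. We prove that for the kernel alone, order $\sqrt N$ trajectories are necessary and sufficient. For smooth kernels and $M\le cN$ trajectories, the minimax squared error is $\min\{1,N/M^2\}$ up to constants. This holds for discrete-time stochastic systems and for fully observed deterministic systems in dimension at least two, and for one-step data in dimension one. When $\sqrt N\ll M\ll N$, the kernel is learned consistently, although in the worst case no estimator of the network asymptotically improves on the zero matrix. Our estimator is non-iterative, runs in polynomial time, and does not need to know the initial distribution. On networks of degree $k$ it needs order $\sqrt k$ trajectories, however large $N$ is. We also find the sharp rate for rough kernels from noisy one-step data.
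\end{abstract}

\tableofcontents

\section{Introduction}
A model of a multi-agent system on a network has two ingredients: a weight matrix, and an interaction kernel that gives the law by which one agent acts on another. The kernel is often the object of scientific interest, because it carries over from one population to the next while the network does not. It is also much the smaller unknown, since a network on $N$ agents has about $N^2$ weights.

Lang, Wang, Lu and Maggioni \cite{LWLM} estimate the two jointly by least squares. They prove asymptotic normality for one algorithm. They also observe numerically that another succeeds once there are about as many scalar observations as unknowns, which means $M\gtrsim N$ trajectories of fixed length. For a large network, so many independent experiments are seldom available. We show that the kernel can be learned far below this sample size, and we determine how far.

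\subsection{Problem setup}
We study the system of \cite{LWLM},
\begin{equation}\label{eq:ips}
dX^i_t=\sum_{j\ne i}\ba_{ij}\Phi(X^j_t-X^i_t)\,dt+\sigma\,dW^i_t,\qquad i\in[N],\quad N\ge2,
\end{equation}
with states in $\R^d$, a kernel $\Phi:\R^d\to\R^d$, and a weight matrix in
\[
\mathcal M=\Big\{\ba\in[0,1]^{N\times N}:\ \ba_{ii}=0\text{ and }\textstyle\sum_j\ba_{ij}^2=1\text{ for all }i\Big\}.
\]
The data are $M$ independent trajectories with initial law $\mu^{\otimes N}$, of one of two types.
\begin{itemize}
\item[(E)] The Euler--Maruyama chain of \eqref{eq:ips}, with $\sigma\ge0$, is observed at $t_l=l\Delta t$, $0\le l\le L$. This is the setting of the convergence theorem in \cite{LWLM}.
\item[(D)] The system is deterministic ($\sigma=0$), and its solution is observed exactly at all times.
\end{itemize}
In both cases the first increment, or the initial velocity, gives a \emph{snapshot}
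\begin{equation}\label{eq:snap}
Y_i=\sum_j\ba_{ij}\Phi(X_j-X_i)+\varepsilon_i,\qquad X_i:=X^i_0.
\end{equation}
The $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2I_d/\Delta t)$ vectors for type (E), and zero for type (D).

We estimate $\Phi$ on $Q=[-\frac12,\frac12]^d$; other centered cubes follow by rescaling. We write $\|\cdot\|$ for the norm of $L^2(Q;\R^d)$ and $L^2_0$ for the subspace of functions with mean zero.

\begin{assumption}\label{ass}
Fix $\beta>0$, $r>d$ and $B\ge1$. The unknown pair $(\Phi,\mu)$ satisfies:
\begin{enumerate}
\item[(a)] $\mu$ has a density that is at most $B$ on $\R^d$ and at least $1/B$ on $[-1,1]^d$;
\item[(b)] $\|\Phi\|_{C^\beta(\R^d)}\le B$, $\int_Q\Phi=0$ and $\|\Phi\|\ge1/B$;
\item[(c)] the mean force $\overline\Phi(x)=\int\Phi(y-x)\mu(dy)$ satisfies $\|\overline\Phi\|_{C^r(Q)}\le B$.
\end{enumerate}
\end{assumption}
The H\"older norms include the supremum norm. Every odd kernel, and so every radial kernel $\phi(|x|)x/|x|$, has mean zero. If $\beta>d$, then (c) with $r=\beta$ follows from (b). If $\mu$ is Gaussian, (c) holds for every $\beta$ after enlarging $B$. Constants $c,C>0$ depend only on $d,\beta,r,B$ and, for type (E), on $\sigma,\Delta t,L$. They never depend on $N$, $M$ or $\ba$.

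\begin{table}[h]
\centering
\caption{Notation for the network and the sample size.}\label{tab}
\begin{tabular}{l|l}
\toprule
$s_i=\sum_j\ba_{ij}$: total weight of row $i$ & $\lambda=\max\{\|\ba\|_\op^2,\max_is_i^2\}$: effective degree\\
$\kappa=N^{-1}\|\ba\ba^\top\|_F^2$: overlap of the rows & $M_*=M\min\{M,N\}$: effective sample size\\
\bottomrule
\end{tabular}
\end{table}

The quantities in Table \ref{tab} satisfy $1\le\kappa\le\|\ba\|_\op^2\le\lambda\le N$. If all in-degrees and out-degrees are at most $k$, then $\lambda\le k$ by the Cauchy--Schwarz inequality.

\paragraph{Problem statement.} We want the order, jointly in $N$ and $M$, of the minimax risks
\[
\mathfrak R_{\rm ker}=\inf_{\widehat\Phi}\sup\E\|\widehat\Phi-\Phi\|^2,\qquad
\mathfrak R_{\rm net}=\inf_{\widehat\ba}\sup\frac1N\E\|\widehat\ba-\ba\|_F^2.
\]
The suprema run over all $\ba\in\mathcal M$ and all $(\Phi,\mu)$ satisfying Assumption \ref{ass}. The estimator $\widehat\ba=0$ shows that $\mathfrak R_{\rm net}\le1$.

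\subsection{Main results: a square-root threshold and minimax rates}
Our main result is Theorem \ref{thm:main}. Suppose that $d\ge2$, or that $d=L=1$. For $\beta\ge d/2$, large $B$ and $M\le cN$, it states that
\begin{equation}\label{eq:law}
\mathfrak R_{\rm ker}\asymp\min\Big\{1,\frac N{M^2}\Big\},\qquad
\mathfrak R_{\rm net}\ge1-C\,\frac{M+\sqrt N}{N}.
\end{equation}
The critical sample size for the kernel is therefore $\sqrt N$, the square root of the one given by counting parameters. No logarithmic factors are lost.

\paragraph{Contributions.}
\begin{enumerate}
\item We construct an estimator whose squared error is at most $C(\lambda/M_*+M_*^{-2\beta/(2\beta+d)})$ on every network (Theorem \ref{thm:upper}). For $M\le N$, this bound involves the network only through its effective degree. The method tolerates hidden agents and unknown local dynamics.
\item We prove the lower bound $N/M^2$ (Theorem \ref{thm:lower}). It respects the positivity and normalization of the weights, and it holds even for noiseless data. The obstruction is a phase lag that is concealed when many agents follow the same unknown leaders.
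\item We prove that the nonparametric term is sharp too (Theorem \ref{thm:lower2}). For $M\le N$ it is $M^{-4\beta/(2\beta+d)}$, the square of the usual rate from $M$ observations.
\end{enumerate}

\subsection{Related work}
\paragraph{Learning the kernel and the network.} For homogeneous systems, kernel estimation and its minimax rate in $M$ are studied in \cite{LZTM,WSL}. Joint estimation appears in \cite{Pan} for oscillators and in \cite{LWLM} for \eqref{eq:ips}. It has been extended to several kernel types, with error bounds under a restricted isometry assumption \cite{LWLM2}, and to unknown local drifts, with identifiability under a coercivity assumption \cite{LGD}. These joint methods all fit the network, and they give no guarantee at sample sizes where it cannot be recovered. For Hawkes processes on an Erd\H os--R\'enyi graph, Delattre and Fournier \cite{DF} estimate the edge density without estimating the graph. They find a $\sqrt N$ scale and argue for its optimality in a Gaussian toy model.

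\paragraph{Estimation with high-dimensional nuisance parameters.} The network is an incidental parameter in the sense of Neyman and Scott \cite{NS}. The closest statistical results concern linear regression with $N$ isotropic covariates, where the signal strength can be estimated from order $\sqrt N$ samples \cite{Dicker,VG,KV}. From this literature, and from its use in learning shared subspaces \cite{KSSKO,DFHT}, we take the idea of multiplying two independent unbiased estimates. Applied to one row of $\ba$, that idea already suggests the $\sqrt N$ upper bound when the kernel has finitely many parameters, $\mu$ is known and $\overline\Phi=0$.

Here the $N$ regressions share one design, the mean force can be $\sqrt N$ times larger than the fluctuations we use, and we recover a whole function together with its sign. The lower bounds for regression compare a signed signal with additive noise, and neither is available in Theorem \ref{thm:lower}. Its proof is guided by the principle that most projections of a spread-out law look alike \cite{DiF}. We obtain a version of this principle in Fisher information, using Kashin-type representations \cite{LV}.

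\section{The cross-moment algorithm}
\subsection{Edge moments}
For $f\in L^2_0$, define
\[
D_f(x;y,y')=\mathbf 1_Q(x)\mathbf 1_Q(y-x)\mathbf 1_Q(y'-x)\,[f(y-x)-f(y'-x)].
\]
For independent $X_1,X_2,X_3\sim\mu$, let
\[
V(f,g)=\E[D_f(X_1;X_2,X_3)\cdot D_g(X_1;X_2,X_3)],\qquad v_f=V(f,\Phi).
\]
Since $D_f$ is antisymmetric in $(y,y')$, it is centered whatever $\mu$ is. Put $M_0=\lfloor M/27\rfloor$ and form nine disjoint batches of $3M_0$ snapshots. Each batch is processed in two steps.

\smallskip\noindent\emph{Removing the mean force.} We use local polynomial reproduction \cite[Theorem 3.14]{Wend}. There are $\varrho_0,C>0$ with the following property. If finitely many points $x_m\in Q$ have fill distance $\varrho=\sup_{x\in Q}\min_m|x-x_m|\le\varrho_0$, then for every $x\in Q$ there are weights $u_m(x)$ such that
\begin{equation}\label{eq:lpr}
\sum_mu_m(x)P(x_m)=P(x),\qquad\sum_m|u_m(x)|\le C,\qquad u_m(x)=0\ \text{ if }|x_m-x|>C\varrho,
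\end{equation}
for all polynomials $P$ of degree at most $r$. For each agent $i$, apply this to those positions $X_i^m$ in the first $M_0$ snapshots of the batch that lie in $Q$. Define the \emph{baseline} $g_i(x)=\sum_mu_m(x)Y_i^m$. Set $g_i(x)=0$ if $\varrho>\varrho_0$ or $x\notin Q$.

\smallskip\noindent\emph{Pairing snapshots.} Arrange the remaining snapshots in $M_0$ pairs. For a pair $(X,Y)$, $(X',Y')$, set $Z_{ii}(f)=0$ and, for $i\ne j$,
\[
Z_{ij}(f)=(Y_i-g_i(X_i))\cdot D_f(X_i;X_j,X_j')+(Y_i'-g_i(X_i'))\cdot D_f(X_i';X_j',X_j).
\]
The \emph{edge moment} $Z^{(t)}(f)\in\R^{N\times N}$ is the average of $Z(f)$ over the pairs in batch $t$. We will see that its mean is $v_f\ba$.

\subsection{Cross moments}
When $M\ll N$, an edge moment is mostly noise. However, $\|\ba\|_F^2=N$ for every network, so
\[
\widehat G(f,h)=\frac1N\big\langle Z^{(1)}(f),Z^{(2)}(h)\big\rangle_F
\]
has mean $v_fv_h$, which does not involve $\ba$. This determines $\Phi$ up to sign. For the sign we use the positivity of the weights, through
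\[
T_1(h)=\frac1N\sum_{i,j}\Big[Z^{(1)}_{ij}(h)Z^{(2)}_{ij}(h)Z^{(3)}_{ij}(h)+\frac1{M_0}Z^{(1)}_{ij}(h)\Big].
\]
The cubic term is informative for sparse networks and the linear term for dense ones. Define $T_2$ and $T_3$ in the same way from batches 4--6 and 7--9.

Divide $Q$ into $K^d$ equal cubes. Let $\mathcal H_K\subset L^2_0$ consist of the functions that are polynomials of degree at most $\lceil\beta\rceil$ on each cube. Take $K=\lceil M_*^{1/(2\beta+d)}\rceil$ and an orthonormal basis $\psi_1,\dots,\psi_p$ of $\mathcal H_K$, so that $p\asymp K^d$. Let $\mathcal A$ be an orthonormal basis of $\mathcal H_{K_0}$, where $K_0$ is the constant in Lemma \ref{lem:coer}.

\begin{algorithm}[h]
\caption{Cross-moment estimation of the kernel}\label{alg}
\begin{algorithmic}[1]
\State Choose $\widehat h\in\mathcal A$ maximizing $\widehat G(h,h)$.
\State Let $\widehat s\in\{\pm1\}$ be the majority sign of $T_1(\widehat h),T_2(\widehat h),T_3(\widehat h)$.
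\State Set $\widehat v_\alpha=\widehat s\,\widehat G(\psi_\alpha,\widehat h)/\widehat G(\widehat h,\widehat h)^{1/2}$ for $\alpha\in[p]$.
\State Let $\widehat{\mathbf V}$ be the average of the matrix $[D_{\psi_\alpha}\cdot D_{\psi_{\alpha'}}]_{\alpha,\alpha'}$ over the triples $(X_{2i-1};X_{2i},X'_{2i})$, $i\le N/2$, from all pairs in batch 1.
\State Return the projection $\widehat\Phi$ of $\sum_\alpha(\widehat{\mathbf V}^{-1}\widehat v)_\alpha\psi_\alpha$ onto $\{\|f\|\le B\}$. Return $0$ if a step is undefined.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithmic details}
\paragraph{Comparison with least squares.} Below the parameter count, the unregularized loss of \cite{LWLM} has global minimizers unrelated to the truth. A better optimizer would therefore not resolve the difficulty.

\begin{proposition}\label{prop:ls}
Let $d=L=1$, let $\mu$ be uniform on $[-1,1]$, and let $M\le N/4$. Fix any nonzero odd trigonometric polynomial $\Psi$ of period $1$. With probability at least $1-Ne^{-(N-2)/8}$, for every sufficiently large $R$ there is $\ba'\in\mathcal M$ such that $(\ba',R\Psi)$ fits all the data exactly.
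\end{proposition}

\paragraph{Computational complexity.} The baselines require $O(MN)$ linear programs of the form \eqref{eq:lpr}. The remaining steps take $O(MN^2p+MNp^2+p^3)$ operations.

\section{Theoretical guarantees}
We first control the edge moments, then the estimator, and then show that no estimator does better. The proofs are in Appendix \ref{app}.

\subsection{Coercivity and the covariance of the edge moments}
The form $V$ is a localized version of the form in the interaction kernel coercivity condition of \cite{LWLM}. Its coercivity needs no additional assumption.

\begin{lemma}\label{lem:coer}
For $f\in L^2_0$ we have $2B^{-3}\|f\|^2\le V(f,f)\le2B^3\|f\|^2$. There are constants $K_0$ and $v_0>0$ such that $\max_{h\in\mathcal A}|v_h|\ge2v_0$.
\end{lemma}

\begin{proposition}\label{prop:cov}
Suppose $M\ge27$ and $\max_is_i\le M$. For $f\in L^2_0$ we have $\E Z^{(t)}(f)=v_f\ba$, and for all $u\in\R^{N\times N}$,
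\begin{equation}\label{eq:cov}
\Var\langle u,Z^{(t)}(f)\rangle_F\le\frac C{M_0}\Big(\|f\|^2\|u\|_F^2+\eta(f)\|\ba^\top u\|_F^2\Big).
\end{equation}
Here $\eta$ is a nonnegative quadratic form with $\sum_\alpha\eta(f_\alpha)\le C$ for every orthonormal family $(f_\alpha)$.
\end{proposition}
The last term of \eqref{eq:cov} measures the correlation between agents with common neighbors. Because $\eta$ has bounded trace, this correlation is paid for once, and not once per basis function. This is why the network and the smoothness enter the next theorem additively.

\subsection{Convergence of the estimator}
\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, for both types of data, all $d,M\ge1$, $N\ge2$ and $\ba\in\mathcal M$, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:upper}
\E\|\widehat\Phi-\Phi\|^2\le C\Big(\frac\lambda{M_*}+M_*^{-\frac{2\beta}{2\beta+d}}\Big).
\end{equation}
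If $\max_is_i\le M$, then also
\begin{equation}\label{eq:upper2}
\E\min_\pm\|\widehat\Phi\pm\Phi\|^2\le C\Big(\frac\kappa{M_*}+M_*^{-\frac{2\beta}{2\beta+d}}\Big).
\end{equation}
\end{theorem}

\subsection{Minimax lower bounds}
In this subsection $B$ exceeds a constant $B_0(d,\beta)$, so that the class contains our examples.

\begin{theorem}\label{thm:lower}
Suppose that $d\ge2$ with data of either type, or that $d=L=1$ with data of type {\rm(E)}. There is a constant $c_0>0$ such that, for $1\le M\le c_0N$,
\[
\mathfrak R_{\rm ker}\ge c\min\{1,N/M^2\},\qquad\mathfrak R_{\rm net}\ge1-C(M+\sqrt N)/N.
\]
\end{theorem}

\begin{theorem}\label{thm:lower2}
Consider data of type {\rm(E)} with $L=1$ and $\sigma>0$. For all $M$ and $N$,
\[
\inf_{\widehat\Phi}\sup\E\min_\pm\|\widehat\Phi\pm\Phi\|^2\ge c\,M_*^{-\frac{2\beta}{2\beta+d}}.
\]
If $M\le\sqrt N$, this remains true when the supremum is restricted to networks with $\kappa\le200$ and $\max_is_i\le M$. On that class it matches \eqref{eq:upper2}.
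\end{theorem}

If $M\le N$, then $M_*=M^2$. If also $\beta\ge d/2$, then $M^{-4\beta/(2\beta+d)}\le1/M\le N/M^2$. Since $\lambda\le N$ and the loss of Algorithm \ref{alg} is at most $4B^2$, the three theorems combine as follows.

\begin{theorem}[Square-root law]\label{thm:main}
In the setting of Theorem \ref{thm:lower}, the relations \eqref{eq:law} hold for every $\beta\ge d/2$. For data of type {\rm(E)} with $L=1$ and $\sigma>0$, every $\beta>0$ and $M\le c_0N$,
\[
\mathfrak R_{\rm ker}\asymp\min\Big\{1,\ \frac N{M^2}+M^{-\frac{4\beta}{2\beta+d}}\Big\}.
\]
\end{theorem}

\section{Applications}
\subsection{The Kuramoto model on an unknown network}
The threshold already appears in the standard model of coupled oscillators. Let $d=L=1$, let $\mu$ be uniform on $[-1,1]$, and let $\Phi(x)=\rho\sin(2\pi x+\theta)$. The amplitude $\rho\in[1,2]$, the phase lag $\theta$ and the network $\ba\in\mathcal M$ are unknown.

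\begin{corollary}\label{cor:kur}
For $M\le c_0N$, the minimax squared error for $\theta$ modulo $2\pi$ is of order $\min\{1,N/M^2\}$. If also $M\le\sqrt N$, every test of attraction $(\theta=0)$ against repulsion $(\theta=\pi)$ has worst-case error probability at least $\frac12-C(M^2/N)^{1/4}$. Both statements hold even when $\sigma=0$.
\end{corollary}

\subsection{Hidden agents and local dynamics}
Learning from partial observations is listed as a future direction in \cite{LWLM}. Algorithm \ref{alg} treats hidden neighbors as noise and recovers the kernel up to a positive factor.

\begin{corollary}\label{cor:hid}
Suppose that only the agents in $O\subset[N]$ are observed and that $\tau:=|O|^{-1}\sum_{i,j\in O}\ba_{ij}^2\ge1/B$. Allow the equation of each agent to contain an unknown additional drift $b_i(X^i_t)$ with $|b_i|\le B$. Then Algorithm \ref{alg}, run on $O$, satisfies \eqref{eq:upper} with $\sqrt\tau\,\Phi$ in place of $\Phi$ and $M_*=M\min\{M,|O|\}$.
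\end{corollary}

\section{Conclusion}
On an arbitrary unknown network, the interaction kernel becomes learnable at order $\sqrt N$ trajectories, well before the network does. An explicit estimator attains the minimax rate throughout the range $M\le cN$.

The results have limits. The upper bound uses independent initial positions. The lower bounds are worst-case statements, attained with uniform initial phases and periodic kernels. For $d\ge2$ these kernels are not radial, and particular initial laws or kernel classes may be easier. We do not determine the threshold for $d=1$ with longer trajectories, or for continuously observed stochastic systems. We also do not claim that the term $\lambda/M_*$ is sharp when $\lambda\ll N$ or $M\gg N$.

\appendix
\section{Theoretical analysis}\label{app}

\subsection{Coercivity and baselines}
Let $\Pi_K$ be the orthogonal projection onto $\mathcal H_K$. Projection onto piecewise polynomials preserves the mean. Taylor's theorem and scaling therefore give
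\begin{equation}\label{eq:approx}
\|\Phi-\Pi_K\Phi\|\le CK^{-\beta},\qquad\sup_{x\in Q}\sum_\alpha|\psi_\alpha(x)|^2\le Cp.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:coer}]
Substitute $y=x+u$ and $y'=x+u'$. Then $V(f,f)$ is the integral over $Q^3$ of $|f(u)-f(u')|^2$ against a weight between $B^{-3}$ and $B^3$. The unweighted integral is $2\|f\|^2$. It follows that
\[
V(\Pi_{K_0}\Phi,\Phi)\ge2B^{-5}-CK_0^{-\beta}\ge B^{-5}
\]
for a large constant $K_0$. The left side is at most $B|\mathcal A|^{1/2}\max_{h\in\mathcal A}|v_h|$.
\end{proof}

The same substitution gives
\begin{equation}\label{eq:Dx}
\E|D_f(x;X_2,X_3)|^2\le2B^2\|f\|^2\quad\text{for every }x.
\end{equation}

\begin{lemma}\label{lem:base}
If $M\ge27$ and $s_i\le M$, then $R_i:=s_i\overline\Phi-g_i$ satisfies $\sup_{x\in Q}\E|R_i(x)|^2\le C$.
\end{lemma}
\begin{proof}
Condition on the positions $(X_i^m)_m$ of agent $i$. The vectors $Y_i^m-s_i\overline\Phi(X_i^m)$ are independent and centered. Their second moments are bounded because $\sum_j\ba_{ij}^2=1$. By \eqref{eq:lpr} and Taylor's theorem,
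\[
\E|R_i(x)|^2\le C+Cs_i^2\,\E\min\{\varrho,\varrho_0\}^{2r}.
\]
This also covers the event $\varrho>\varrho_0$, on which $|R_i|\le Bs_i$. Covering $Q$ by small cubes gives $\P(\varrho>t)\le Ct^{-d}e^{-cM_0t^d}$ for $t\le\varrho_0$. The last expectation is thus at most $C(\log(2M_0)/M_0)^{2r/d}$, which is at most $CM^{-2}$ since $r>d$.
\end{proof}

\subsection{Covariance of the edge moments}
\begin{proof}[Proof of Proposition \ref{prop:cov}]
Consider one pair of snapshots and condition on the baselines. The variables $\omega_i=(X_i,\varepsilon_i,X_i',\varepsilon_i')$ are independent. Call a function of $(\omega_i)_{i\in I}$ \emph{degenerate on $I$} if integrating out any one of these variables gives zero. As in Hoeffding's decomposition, functions that are degenerate on different sets are orthogonal. Assume first that $u$ has zero diagonal.

Put $\widetilde\Phi(x,y)=\Phi(y-x)-\overline\Phi(x)$. For $i\ne j$, write $Z_{ij}(f)=E_{ij}+F_{ij}+F'_{ij}$, where
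\begin{align*}
E_{ij}&=(R_i(X_i)+\varepsilon_i)\cdot D_f(X_i;X_j,X_j')-(R_i(X_i')+\varepsilon_i')\cdot D_f(X_i';X_j,X_j'),\\
F_{ij}&=\sum_l\ba_{il}\,\widetilde\Phi(X_i,X_l)\cdot D_f(X_i;X_j,X_j'),
\end{align*}
and $F'$ is $F$ with the two snapshots exchanged. The matrices $F$ and $F'$ have the same law.

The term $E_{ij}$ changes sign when primed and unprimed variables are exchanged in $\omega_i$ alone, or in $\omega_j$ alone. It is therefore degenerate on $\{i,j\}$. After averaging over the baselines, Lemma \ref{lem:base} and \eqref{eq:Dx} give $\E\langle u,E\rangle_F^2\le C\|f\|^2\|u\|_F^2$.

To treat $F$, define
\begin{align*}
\Gamma_f(z;y,y')&=\int\widetilde\Phi(x,z)\cdot D_f(x;y,y')\,\mu(dx),\\
e_{ilj}&=\widetilde\Phi(X_i,X_l)\cdot D_f(X_i;X_j,X_j')-\Gamma_f(X_l;X_j,X_j'),\\
\eta(f)&=\E\,\Gamma_f(X_1;X_2,X_2')^2+\E\,\Gamma_f(X_2;X_2,X_2')^2.
\end{align*}
For fixed $(z,y,y')$, the functional $f\mapsto\Gamma_f(z;y,y')$ has norm at most $4B^2$. Bessel's inequality gives the stated property of $\eta$. Also $\E e_{ilj}^2\le C\|f\|^2$ for $l,j\ne i$, by \eqref{eq:Dx}. Now
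\[
\langle u,F\rangle_F=\sum_{l,j}(\ba^\top u)_{lj}\Gamma_f(X_l;X_j,X_j')+\sum_{i,j,l\text{ distinct}}u_{ij}\ba_{il}e_{ilj}+\sum_{i\ne j}u_{ij}\ba_{ij}e_{ijj}.
\]

In the first sum, the terms with $l\ne j$ are degenerate on $\{l,j\}$. The variables $\Gamma_f(X_j;X_j,X_j')$ are independent, and antisymmetry shows that their mean is $v_f/2$. This sum thus has mean $\frac12v_f\langle u,\ba\rangle_F$ and variance at most $2\eta(f)\|\ba^\top u\|_F^2$.

In the second sum, $e_{ilj}$ is degenerate on $\{i,l,j\}$, and each index set occurs at most six times. Its variance is at most $C\|f\|^2\sum u_{ij}^2\ba_{il}^2\le C\|f\|^2\|u\|_F^2$.

In the third sum, $e_{ijj}$ has mean zero given $\omega_j$. It is therefore a function degenerate on $\{i,j\}$ plus a centered function of $\omega_i$ that does not depend on $j$. The variance of this sum is at most
\[
C\|f\|^2\Big[\sum_{i,j}u_{ij}^2\ba_{ij}^2+\sum_i\Big(\sum_ju_{ij}\ba_{ij}\Big)^2\Big]\le C\|f\|^2\|u\|_F^2.
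\]

The conditional mean of $Z(f)$ is thus $v_f\ba$, whatever the baselines are. The $M_0$ pairs are conditionally independent, so averaging divides the variance by $M_0$. Finally, deleting the diagonal of a general $u$ leaves $\langle u,Z\rangle_F$ unchanged and changes $\|\ba^\top u\|_F$ by at most $\|u\|_F$. Since $\eta(f)\le C\|f\|^2$, \eqref{eq:cov} holds for all $u$.
\end{proof}

\subsection{Convergence of the estimator}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
The loss is at most $4B^2$. Both bounds are therefore trivial if $M<27$. The bound \eqref{eq:upper} is also trivial if $\max_is_i>M$, since then $\lambda>M_*$. So we may apply Proposition \ref{prop:cov}.

\smallskip\noindent\textbf{Step 1: cross moments.} Let $\Sigma_f$ be the covariance operator of $Z^{(t)}(f)$ on $\R^{N\times N}$, and let $\mathcal Ku=\ba\ba^\top u$. Then
\[
\Sigma_f\preceq CM_0^{-1}(\|f\|^2I+\eta(f)\mathcal K),
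\]
and
\[
\tr I=\tr\mathcal K=N^2,\qquad\tr\mathcal K^2=N^2\kappa,\qquad\langle\ba,\mathcal K\ba\rangle_F=N\kappa.
\]
Independence of the batches gives $\E\widehat G(f,h)=v_fv_h$ and
\[
N^2\Var\widehat G(f,h)=\tr(\Sigma_f\Sigma_h)+v_h^2\langle\ba,\Sigma_f\ba\rangle_F+v_f^2\langle\ba,\Sigma_h\ba\rangle_F.
\]
We have $\sum_\alpha\Sigma_{\psi_\alpha}\preceq CM_0^{-1}(pI+\mathcal K)$, and $\sum_\alpha v_{\psi_\alpha}^2\le C$ by Lemma \ref{lem:coer}. Since $M_0^{-2}+(NM_0)^{-1}\le C/M_*$, it follows that for $h\in\mathcal A$,
\begin{equation}\label{eq:G}
\sum_\alpha\Var\widehat G(\psi_\alpha,h)\le C\frac{p+\kappa}{M_*},\qquad\Var\widehat G(h,h)\le C\frac\kappa{M_*}.
\end{equation}

\smallskip\noindent\textbf{Step 2: the kernel up to sign.} Let $\mathbf V=[V(\psi_\alpha,\psi_{\alpha'})]\succeq2B^{-3}I$. The matrix $\widehat{\mathbf V}$ averages $M_0\lfloor N/2\rfloor\ge cM_*$ independent positive semidefinite matrices with mean $\mathbf V$ and norm at most $Cp$. The matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} and our choice of $p$ give
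\[
\P\big(\lambda_{\min}(\widehat{\mathbf V})<B^{-3}\big)\le pe^{-cM_*/p}\le C/M_*.
\]
Let $\Omega$ be the event that $\widehat{\mathbf V}\succeq B^{-3}I$ and $|\widehat G(h,h)-v_h^2|\le v_0^2$ for all $h\in\mathcal A$. By \eqref{eq:G}, $\P(\Omega^c)\le C\kappa/M_*$. On $\Omega$, Lemma \ref{lem:coer} gives $\widehat G(\widehat h,\widehat h)\ge3v_0^2$ and $|v_{\widehat h}|\ge v_0$.

Let $v=(v_{\psi_\alpha})_\alpha$, and let $\widetilde v$ be $\widehat v$ computed with the sign of $v_{\widehat h}$ in place of $\widehat s$. On $\Omega$,
\[
|\widetilde v-v|^2\le C\sum_{h\in\mathcal A}\Big[\sum_\alpha|\widehat G(\psi_\alpha,h)-v_{\psi_\alpha}v_h|^2+|\widehat G(h,h)-v_h^2|^2\Big].
\]
The right side has mean at most $C(p+\kappa)/M_*$. If $\mathbf c$ is the coefficient vector of $\Pi_K\Phi$, then
\[
\widehat{\mathbf V}^{-1}\widetilde v-\mathbf c=\widehat{\mathbf V}^{-1}\big[(\widetilde v-v)+(v-\mathbf V\mathbf c)+(\mathbf V-\widehat{\mathbf V})\mathbf c\big].
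\]
By \eqref{eq:approx} and Lemma \ref{lem:coer}, $|v-\mathbf V\mathbf c|\le CK^{-\beta}$ and
\[
\E|(\mathbf V-\widehat{\mathbf V})\mathbf c|^2\le\frac C{M_*}\sum_\alpha\E(D_{\psi_\alpha}\cdot D_{\Pi_K\Phi})^2\le\frac{Cp}{M_*}.
\]
Projection onto the ball does not increase the distance to $\Phi$ and commutes with a change of sign. The estimator built from $\widetilde v$ thus has risk at most $C((p+\kappa)/M_*+K^{-2\beta})$. This proves \eqref{eq:upper2}.

\smallskip\noindent\textbf{Step 3: the sign.} Fix $h\in\mathcal A$ with $|v_h|\ge v_0$, and put $m_\nu=N^{-1}\sum_{i,j}\ba_{ij}^\nu$. By Cauchy--Schwarz, $m_1m_3\ge1$. Hence $\E T_1(h)=v_h^3m_3+v_hm_1/M_0$ has the sign of $v_h$, and its absolute value is at least $c\max\{m_3,M_0^{-1/2}\}$. In particular,
\[
(\E T_1(h))^2\ge c\max\{m_3M_0^{-1/2},M_0^{-1}\}.
\]
Let $\lambda_0=\|\ba\|_\op^2\le\min\{\lambda,N\}$. The matrix $\Sigma=\Sigma_h$ has norm at most $C\lambda_0/M_0$ and diagonal entries at most $C/M_0$. By Schur's product theorem, its entrywise powers satisfy $\|\Sigma^{\circ\nu}\|_\op\le C\lambda_0M_0^{-\nu}$ for $\nu\le3$. With $z=v_h\ba$, the sum over $(i,j)$ of the triple products in $T_1$ has variance
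\[
3\langle z^{\circ2},\Sigma z^{\circ2}\rangle+3\langle z,\Sigma^{\circ2}z\rangle+\langle\mathbf 1,\Sigma^{\circ3}\mathbf 1\rangle.
\]
The sum of the linear terms has variance $M_0^{-2}\langle\mathbf 1,\Sigma\mathbf 1\rangle$. Since $m_4\le m_3$,
\[
\Var T_1(h)\le C\lambda_0\Big(\frac{m_3}{NM_0}+\frac1{NM_0^2}+\frac1{M_0^3}\Big).
\]
By Chebyshev's inequality, $T_1(h)$ fails to have the sign of $v_h$ with probability
\[
\epsilon\le C\frac{\lambda_0}{N\sqrt{M_0}}+C\min\Big\{1,\frac{\lambda_0}{M_*}\Big\}.
\]
The majority of three independent copies fails with probability at most $3\epsilon^2\le C\lambda_0/M_*$, where we used $\lambda_0\le N$. A union bound over $\mathcal A$ gives $\P(\Omega\cap\{\widehat v\ne\widetilde v\})\le C\lambda/M_*$. Together with Step 2, this proves \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hid}]
Put $R_i=s_i\overline\Phi+b_i-g_i$. Lemma \ref{lem:base} still holds, because $\sum_m|u_m(x)|\le C$. Hence so does Proposition \ref{prop:cov}, which we apply to $u$ supported on $O\times O$. These entries of the edge moments use only the observed agents.

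Let $\ba_O$ consist of the rows of $\ba$ indexed by $O$. In the preceding proof, replace $N$ by $|O|$ and $\mathcal K$ by multiplication by $\ba_O\ba_O^\top$. Both $\kappa$ and $\lambda_0$ are then replaced by the upper bound $\|\ba_O\|_\op^2\le\min\{\lambda,|O|\}$. Now $\E\widehat G(f,h)=V(f,\sqrt\tau\Phi)V(h,\sqrt\tau\Phi)$ and $m_1m_3\ge\tau^2$. Since $\tau\in[1/B,1]$, only the constants change.
\end{proof}

\subsection{The square-root lower bound}
From now on $\mu$ is uniform on $[-1,1]^d$. Every $1$-periodic kernel with mean zero then has $\overline\Phi=0$. We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so the total variation distance is at most $H$.

\paragraph{A random leader--follower network.} Let
\[
N_0=\lfloor N/2\rfloor,\qquad k=\lceil C_0M+\sqrt N\rceil,\qquad n=\lfloor N_0/k\rfloor,
\]
where $C_0$ is fixed after Lemma \ref{lem:frame}. For small $c_0$, the condition $1\le M\le c_0N$ implies $k\le N_0$. Then $N/(6k)\le n\le k$.

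Fix disjoint groups $\mathcal G_1,\dots,\mathcal G_k\subset[N_0]$ of size $n$. Draw independently a leader $J_b$, uniform in $\mathcal G_b$, and a weight $w_b$ with density
\[
\varphi(t)\propto(t-1)^{16}(2-t)^{16}\,\mathbf 1_{[1,2]}(t).
\]
Each agent $i>N_0$ puts weight $w_b/|w|$ on agent $J_b$, and each agent $i\le N_0$ puts that weight on agent $N_0+J_b$. This defines $\ba\in\mathcal M$. For a phase $\theta$, take
\[
\Phi=\Phi_{\rho,\theta}:=\rho\sin(2\pi x_d+\theta)\,e_1,\qquad\rho=|w|/\sqrt k\in[1,2].
\]
These kernels satisfy Assumption \ref{ass}, and for $\rho,\rho'\in[1,2]$,
\begin{equation}\label{eq:sep}
\|\Phi_{\rho,\theta}-\Phi_{\rho',\theta'}\|^2=\tfrac12|\rho e^{\ii\theta}-\rho'e^{\ii\theta'}|^2\ge1-\cos(\theta-\theta').
\end{equation}

\paragraph{Reduction to a linear observation.} Let $U^{j,m}_l$ be $2\pi$ times the last coordinate of agent $j$ in trajectory $m$ at time $t_l$. If $d\ge2$, this coordinate has no drift. It is a Gaussian random walk if $\sigma>0$ and a constant if $\sigma=0$. Put $L'=L$ if $d\ge2$ and $\sigma>0$, and $L'=1$ otherwise. For $j\le N_0$ and $m\le M$, define
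\[
\xi_{m,j}=(e^{\ii U_l^{j,m}})_{0\le l<L'},\qquad\xi_{M+m,j}=(e^{\ii U_l^{N_0+j,m}})_{0\le l<L'}.
\]
These vectors are i.i.d.\ and independent of $(J,w)$. Their angles have a smooth positive density on the $L'$-dimensional torus. Their law is invariant under complex conjugation. The initial angle is uniform and independent of the increments. Set
\[
A_j=(\xi_{m,j})_{m\le2M}\in\mathbb C^{2ML'}=\R^{d'},\qquad d'=4ML',\qquad S=\sum_{b=1}^kw_bA_{J_b}.
\]
For $i>N_0$, the drift in trajectory $m$ at step $l<L'$ is
\[
k^{-1/2}\operatorname{Im}\big(e^{\ii\theta}S_{m,l}\,e^{-\ii U_l^{i,m}}\big)\,e_1.
\]
For $i\le N_0$ the same formula holds with $S_{M+m,l}$. If $d\ge2$ and $\sigma=0$, the drifts are constant in time.

In every case the data are a fixed function of $e^{\ii\theta}S$, the initial positions and the driving noise. Given $A=(A_j)_j$, the last two are independent of $(J,w)$, and their law does not involve $\theta$. It therefore suffices to prove the lower bounds for an observer of $(A,e^{\ii\theta}S)$. Let $P_\theta$ be the law of this pair.

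\begin{proposition}\label{prop:hell}
$H^2(P_\theta,P_0)\le C\theta^2M/n\le C\theta^2M(M+\sqrt N)/N$.
\end{proposition}

The proof needs two lemmas. For a real $d'\times k'$ matrix $\sA$, let $\gamma(\sA)=\min_{|y|=1}|\sA^\top y|_1/k'$. If $\gamma=\gamma(\sA)>0$, then $\sA$ has full row rank, and
\begin{equation}\label{eq:kashin}
\|\sA^+\|_\op\le\frac1{\gamma\sqrt{k'}},\qquad\text{every }h\in\R^{d'}\text{ equals }\sA u\text{ for some }u\text{ with }|u|_\infty\le\frac{|h|}{\gamma k'}.
\end{equation}
Here $\sA^+$ is the pseudo-inverse. The second claim holds because $|\sA^\top y|_1$ is the support function of $\sA[-1,1]^{k'}$. The first lemma follows the standard small-ball and net argument for random matrices \cite{LPRT}.

\begin{lemma}\label{lem:frame}
If the columns of $\sA$ are $k'\ge Cd'$ independent copies of $A_1$, then $\P(\gamma(\sA)\le t)\le(Ct)^{ck'}$ for all $t>0$.
\end{lemma}
\begin{proof}
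Let $\chi$ be the characteristic function of $\xi_{1,1}\in\R^{2L'}$. Every nonzero linear functional of $\xi_{1,1}$ has a non-atomic law. Thus $|\chi(y)|<1$ for $y\ne0$, and $|\chi(y)|\le1-c|y|^2$ near $0$. Van der Corput's lemma, applied in the angle for which $|y_l|$ is largest, gives $|\chi(y)|\le C|y|^{-1/2}$. Hence $|\chi(y)|\le(1+|y|^2)^{-\epsilon}$ for some constant $\epsilon\in(0,1/8]$.

For a unit vector $y=(y_m)_m\in\R^{d'}$, independence gives
\[
|\E e^{\ii s\langle y,A_1\rangle}|\le\prod_m(1+s^2|y_m|^2)^{-\epsilon}\le(1+s^2)^{-\epsilon}.
\]
Esseen's inequality $\P(|\zeta|\le t)\le Ct\int_{|s|\le1/t}|\E e^{\ii s\zeta}|\,ds$ yields $\P(|\langle y,A_1\rangle|\le t)\le Ct^{2\epsilon}$. If $|\sA^\top y|_1\le2tk'$, then at least half of the entries of $\sA^\top y$ are at most $4t$ in absolute value. This has probability at most $(Ct)^{\epsilon k'}$.

It suffices to consider small $t$. Hoeffding's inequality on $\frac14$-nets of the two spheres gives
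\[
\P(\|\sA\|_\op>\sqrt{k'}/t)\le9^{d'+k'}e^{-k'/(8L't^2)}\le t^{k'}.
\]
Outside this event, $\gamma\le t$ forces $|\sA^\top y|_1\le2tk'$ at some point $y$ of a $t^2$-net of the sphere. Therefore
\[
\P(\gamma\le t)\le t^{k'}+(3/t^2)^{d'}(Ct)^{\epsilon k'},
\]
which proves the claim when $d'\le\epsilon k'/4$.
\end{proof}

Fix $C_0$ so large that the lemma applies to $k'\in\{k-1,k\}$ with exponent $ck'\ge17$. For these matrices and some constant $c_1>0$,
\begin{equation}\label{eq:gamma}
\E\gamma^{-16}\le C,\qquad\P(\gamma\le c_1)\le e^{-ck}.
\end{equation}

The second lemma says that the random weights hide the leaders, even though $S$ is observed without noise.

\begin{lemma}\label{lem:post}
For $j\in\mathcal G_b$, the posterior probability $\pi_j=\P(J_b=j\mid A,S)$ satisfies $\E\pi_j^7\le Cn^{-7}$.
\end{lemma}
\begin{proof}
Let $\widetilde\pi_j$ be the posterior probability when $w_b$ and $(J_{b'})_{b'\ne b}$ are also revealed. By Jensen's inequality,
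\[
\E\pi_j^7\le\E\widetilde\pi_j^7=n^{-1}\E[\widetilde\pi_j^6\mid J_b=j].
\]
Condition on $A$, on the revealed variables, and on $J_b=j$. Let $\sA$ have columns $A_{J_{b'}}$, $b'\ne b$, and let $w'$ collect their weights. Let $g$ be the density of $\zeta=\sA w'$. Bayes' formula gives
\begin{equation}\label{eq:bayes}
\frac1{n\widetilde\pi_j}=\frac1n\sum_{j'\in\mathcal G_b}\frac{g(\zeta+h_{j'})}{g(\zeta)},\qquad h_{j'}=w_b(A_j-A_{j'}),\qquad|h_{j'}|\le C\sqrt k.
\end{equation}
Suppose $\gamma(\sA)>c_1$ and fix $h=h_{j'}$. By \eqref{eq:kashin}, $h=\sA u$ with $|u|_\infty\le\delta:=Ck^{-1/2}$. Define
\[
\Lambda=\prod_{b'\ne b}\frac{\varphi(w_{b'}+u_{b'})}{\varphi(w_{b'})},\qquad E_t=\{z:g(z+h)\le tg(z)\}.
\]
A change of variables gives
\[
2t\,\P(\zeta\in E_t,\ \Lambda\ge2t)\le\E[\Lambda;\ \zeta\in E_t]\le\P(\zeta-h\in E_t)\le t\,\P(\zeta\in E_t).
\]
Hence $\P(\zeta\in E_t)\le2\P(\Lambda<2t)$.

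Let $I=[1+2\delta,2-2\delta]$. Some coordinate of $w'$ lies outside $I$ with probability at most $Ck\delta^{17}\le Ck^{-7}$. For $x\in I$ and $|s|\le\delta$, Taylor's theorem gives
\[
\Big(\frac{\varphi(x)}{\varphi(x+s)}\Big)^7\le1-7s\frac{\varphi'(x)}{\varphi(x)}+\frac{Cs^2}{\operatorname{dist}(x,\{1,2\})^2}.
\]
Since $\int_I\varphi'=0$, the integral of the left side against $\varphi$ over $I$ is at most $1+Cs^2$. Thus $\E[\Lambda^{-7};\,w'\in I^{k-1}]\le e^{Ck\delta^2}\le C$. Markov's inequality now gives $\P(\zeta\in E_t)\le Ct^7+Ck^{-7}$.

If $n\widetilde\pi_j>2/t$, then at least half of the ratios in \eqref{eq:bayes} are at most $t$. Apply Markov's inequality to their number, and use \eqref{eq:gamma} for the event $\gamma\le c_1$. We obtain
\[
\P(n\widetilde\pi_j>2/t\mid J_b=j)\le Ct^7+Ck^{-7}.
\]
Since $n\widetilde\pi_j\le n\le k$, integrating this tail gives $\E[(n\widetilde\pi_j)^6\mid J_b=j]\le C$.
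\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hell}]
Let $q_J$ be the density of $S$ given $(A,J)$, and let $q=\E_Jq_J$ be its density given $A$. Almost surely, any $k-1$ of the vectors $A_j$ span $\R^{d'}$. Then $q_J$ is the convolution of the law of $w_bA_{J_b}$ with a compactly supported $C^2$ density that does not involve $A_{J_b}$. So $q$ is $C^2$ jointly in its argument $z$ and any one vector $A_j$. Put $f=\sqrt{q+\epsilon}$ with $\epsilon>0$. All bounds below are uniform in $\epsilon$.

Fix a block $m\le2M$. Let $\sR$ be the real linear map that multiplies $z_m\in\mathbb C^{L'}$ by $\ii$ and sends the other blocks to zero. The operator $\mathcal R_m=(\sR z)\cdot\nabla_z$ generates the rotations of that block. Let $\vartheta_j$ be the initial angle of $\xi_{m,j}$. Write $\partial_j$ for the derivative in $\vartheta_j$ with the increments held fixed, so that $\partial_jA_j=\sR A_j$. We write $\|\cdot\|_s$ for the $L^s$ norm of a random variable.

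\smallskip\noindent\textbf{Step 1: derivatives when the leaders are known.} Fix $J$, let $\sA=(A_{J_1},\dots,A_{J_k})$, and let $\bphi(w)=\prod_b\varphi(w_b)$. For a function $g$ of $w$, let $[g]$ be the density of the image of $g(w)\,dw$ under $\sA$. Then $q_J=[\bphi]$, and the derivative of $[g]$ in direction $\sA u$ is $[\partial_ug]$.

Let $j=J_b$ and $u=\sA^+\sR A_j$. Differentiating $\int F(\sA w)\bphi(w)\,dw$ in $\vartheta_j$ for a test function $F$, and integrating by parts, gives $\partial_jq_J=-[\partial_u(w_b\bphi)]$. Put $u_\nu=\sA^+e_\nu$, where $e_\nu$ runs over the $2L'$ coordinate vectors of block $m$. We obtain
\[
\mathcal R_mq_J=[\Theta_0\bphi],\qquad\partial_jq_J=[\Theta_1\bphi],\qquad\mathcal R_m\partial_jq_J=[\Theta_2\bphi],
\]
where
\[
\Theta_0=\sum_\nu(\sR S)_\nu\frac{\partial_{u_\nu}\bphi}{\bphi},\qquad
\Theta_1=-\frac{\partial_u(w_b\bphi)}{\bphi},\qquad
\Theta_2=-\sum_\nu(\sR S)_\nu\frac{\partial_{u_\nu}\partial_u(w_b\bphi)}{\bphi}.
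\]

The variables $(\log\varphi)'(w_b)$ are independent and centered, with finite sixteenth moment. The variables $(\log\varphi)''(w_b)$ have finite eighth moment. For fixed vectors $x,x'$, the Marcinkiewicz--Zygmund inequality therefore gives
\[
\|\partial_x\bphi/\bphi\|_{16}\le C|x|,\qquad\|\partial_x\partial_{x'}\bphi/\bphi\|_8\le C|x||x'|.
\]
The same bounds hold with $w_b\bphi$ in the numerators. By \eqref{eq:kashin}, $|u|$ and $|u_\nu|$ are at most $C/(\gamma(\sA)\sqrt k)$. Also $\|\sR S\|_8\le C\sqrt k$, since given $w$ this is a sum of $k$ independent, centered, bounded vectors. H\"older's inequality and \eqref{eq:gamma} give, conditionally on $J$,
\begin{equation}\label{eq:Theta}
\|\Theta_0\|_4\le C,\qquad\|\Theta_1\|_8\le Ck^{-1/2},\qquad\|\Theta_2\|_4\le Ck^{-1/2}.
\end{equation}

\smallskip\noindent\textbf{Step 2: averaging over the leaders.} Fix $j\in\mathcal G_b$ and let $I_j=\mathbf 1\{J_b=j\}$. Unless $I_j=1$, the density $q_J$ does not depend on $\vartheta_j$. Hence, at $z=S$,
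\[
\frac{\mathcal R_mq}q=\E[\Theta_0\mid A,S],\qquad\frac{\partial_jq}q=\E[I_j\Theta_1\mid A,S],\qquad\frac{\mathcal R_m\partial_jq}q=\E[I_j\Theta_2\mid A,S].
\]
These derivatives vanish almost everywhere on $\{q=0\}$. For any $\Theta$ and $s\in\{2,4\}$, the H\"older and Cauchy--Schwarz inequalities give
\[
\E\big|\E[I_j\Theta\mid A,S]\big|^s\le\E[\pi_j^{s-1}I_j|\Theta|^s]\le\big(\E\pi_j^{2s-1}\big)^{1/2}\big(n^{-1}\E[|\Theta|^{2s}\mid J_b=j]\big)^{1/2}.
\]
By Lemma \ref{lem:post} and \eqref{eq:Theta},
\[
\Big\|\frac{\mathcal R_mq}q\Big\|_4\le C,\qquad\Big\|\frac{\partial_jq}q\Big\|_4+\Big\|\frac{\mathcal R_m\partial_jq}q\Big\|_2\le\frac C{n\sqrt k}.
\]
In particular $\E\int(\mathcal R_mf)^2dz<\infty$. Moreover,
\[
|\partial_j\mathcal R_mf|\le\frac{|\mathcal R_m\partial_jq|}{2q^{1/2}}+\frac{|\partial_jq|\,|\mathcal R_mq|}{4q^{3/2}},
\qquad\text{so}\qquad
\E\int(\partial_j\mathcal R_mf)^2dz\le\frac C{n^2k}.
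\]

\smallskip\noindent\textbf{Step 3: rotating one block.} Adding the same angle to all the $\vartheta_j$ preserves their law and rotates block $m$ of $S$. The average of $f$ over $(\vartheta_j)_j$ is therefore invariant under rotations of $z_m$. Hence the average of $\mathcal R_mf$ over $(\vartheta_j)_j$ is zero. Only the $nk$ angles indexed by $\bigcup_b\mathcal G_b$ affect $f$. The Poincar\'e inequality on a product of circles, whose constant is one, gives
\[
\E\int(\mathcal R_mf)^2dz\le\sum_j\E\int(\partial_j\mathcal R_mf)^2dz\le nk\cdot\frac C{n^2k}=\frac Cn.
\]

\smallskip\noindent\textbf{Step 4: rotating all blocks.} Conjugate block $m$ in $z$ and in every $A_j$. This preserves $f$, Lebesgue measure and the law of $A$. It changes the sign of $\mathcal R_mf$ and fixes $\mathcal R_{m'}f$ for $m'\ne m$. The functions $\mathcal R_mf$ are thus orthogonal for $\E\int\cdot\,dz$, and
\[
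\E\int\big(f(e^{-\ii\theta}z)-f(z)\big)^2dz\le\theta^2\,\E\int\Big(\sum_{m\le2M}\mathcal R_mf\Big)^2dz\le C\theta^2\frac Mn.
\]
Let $\epsilon\to0$ and apply Fatou's lemma. The second inequality of the proposition follows from $n\ge N/(6k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\theta^2=c\min\{1,N/M^2\}$ with $c$ small. By Proposition \ref{prop:hell}, $P_\theta$ and $P_0$ are within $1/2$ in total variation. The two error probabilities of any test between them thus sum to at least $1/2$. By \eqref{eq:sep}, the two families of kernels are at distance at least $c\theta$. The test that selects the family closer to $\widehat\Phi$ errs only if $\|\widehat\Phi-\Phi\|\ge c\theta/2$. Hence $\mathfrak R_{\rm ker}\ge c\theta^2$.

For the network take $\theta=0$. The posterior mean minimizes the Bayes risk, and every entry of $\ba$ is at most $2/\sqrt k$. By Lemma \ref{lem:post},
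\[
\mathfrak R_{\rm net}\ge1-\frac1N\E\big\|\E[\ba\mid A,S]\big\|_F^2\ge1-\frac4k\sum_j\E\pi_j^2\ge1-\frac Cn.
\]
Finally, $1/n\le6k/N\le C(M+\sqrt N)/N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kur}]
For $d=1$, the examples above are Kuramoto models, so the same testing argument bounds the error in $\theta$ from below. For the upper bound, take the kernel $\Phi_{\rho,\theta}$ closest to $\widehat\Phi$, and use Theorem \ref{thm:upper} with $\beta=r=2$ together with \eqref{eq:sep}. The claim about tests follows from Proposition \ref{prop:hell} with $\theta=\pi$.
\end{proof}

\subsection{The nonparametric lower bound}
\begin{proof}[Proof of Theorem \ref{thm:lower2}]
\textbf{Networks.} Now let $k=\min\{M,N-1\}$ and $n=\lfloor(N-1)/k\rfloor\ge N/(4k)$. For each $i$, fix $k$ disjoint groups of size $n$ in $[N]\setminus\{i\}$. Row $i$ puts weight $k^{-1/2}$ on one uniformly chosen member of each of its groups. All choices are independent.

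\smallskip\noindent\textbf{Kernels.} Fix a smooth $1$-periodic $\Phi_0$ with mean zero and $\|\Phi_0\|=1$ that vanishes on $Q\cap\{x_1\ge0\}$. Divide that half of $Q$ into $P$ cubes of side $1/(2K)$, where $K=\lceil M_*^{1/(2\beta+d)}\rceil$. Let $g_\ell$ be a rescaled copy of a fixed smooth function with supremum norm one, supported inside cube $\ell$, odd about its center, and extended periodically. For $\omega\in\{\pm1\}^P$ and a small constant $c_2\le1$, put
\[
\Phi_\omega=\Phi_0+\delta\sum_\ell\omega_\ell g_\ell,\qquad\delta=c_2K^{-\beta}.
\]
These kernels satisfy Assumption \ref{ass}. Let $P_\omega$ be the law of the data, averaged over the network.

\smallskip\noindent\textbf{Neighboring hypotheses.} Suppose $\omega'$ differs from $\omega$ only at $\ell$. Then $\Phi_{\omega'}=\Phi_\omega\circ\iota$ on $Q$, where $\iota$ reflects cube $\ell$ through its center and fixes the rest. Given the positions, the responses of different agents are independent. So $H^2(P_\omega,P_{\omega'})$ is at most the sum over agents of the expected conditional squared Hellinger distances.

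Fix $i$. The differences $U_{mj}=X_j^m-X_i^m$ modulo $1$, for $j\ne i$, are i.i.d.\ uniform on $Q$. Let $F(U)\in L^2(\R^{Md})$ be the square root of the density of $(Y_i^m)_m$ given $U$, under $\omega$. Under $\omega'$ it is $F(\iota U)$. Let $\iota_{mj}$ reflect only the entry $U_{mj}$. These maps induce commuting unitary involutions, and $(1-\prod\epsilon_e)^2\le\sum(1-\epsilon_e)^2$ for any signs $\epsilon_e$. Decomposing $F$ into their joint eigenspaces gives
\begin{equation}\label{eq:flip}
\E\|F(U)-F(\iota U)\|_{L^2}^2\le\sum_{m,j}\E\|F(U)-F(\iota_{mj}U)\|_{L^2}^2.
\end{equation}

Only indices $j$ lying in a group contribute. By convexity of $H^2$, we may bound a term by conditioning on the choices in the other groups. The density then becomes $n^{-1}\sum_{j'}\phi_{j'}$, a mixture of Gaussian densities with covariance $\sigma^2I/\Delta t$, indexed by the group of $j$. Their means are within distance $C$ of one another, because either $k=M$ or $n=1$. The map $\iota_{mj}$ changes only $\phi_j$. It becomes a density $\phi_j'$ whose mean has moved by $2\delta|g_\ell(U_{mj})|/\sqrt k$. Using $H^2\le\chi^2$ and the convexity of $1/x$, the squared Hellinger distance is at most
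\[
\frac1{n^3}\sum_{j'}\int\frac{(\phi_j-\phi_j')^2}{\phi_{j'}}\le C\frac{\delta^2|g_\ell(U_{mj})|^2}{n^2k}.
\]
Indeed, if $x,x'$ are the standardized means of $\phi_j,\phi_j'$ relative to $\phi_{j'}$, the integral equals $e^{|x|^2}+e^{|x'|^2}-2e^{x\cdot x'}$. This is at most $C|x-x'|^2$ for bounded $x,x'$. Summing the $Mnk$ terms in \eqref{eq:flip} and then over $i$,
\[
H^2(P_\omega,P_{\omega'})\le C\frac{NM}n\delta^2K^{-d}\le CM_*\delta^2K^{-d}\le Cc_2^2\le\frac14.
\]

\smallskip\noindent\textbf{Conclusion.} The loss is unchanged by a change of sign, so assume $\langle\widehat\Phi,\Phi_0\rangle\ge0$. Let $\mathsf h$ be the number of $\ell$ for which the sign of $\langle\widehat\Phi,g_\ell\rangle$ differs from $\omega_\ell$. Then $\|\widehat\Phi-\Phi_\omega\|^2\ge\delta^2\|g_1\|^2\mathsf h$, and $\|\widehat\Phi+\Phi_\omega\|^2\ge1\ge\delta^2\|g_1\|^2\mathsf h$. For uniform $\omega$, Assouad's argument \cite[Chapter 2]{Tsy} applies: each sign is wrong with probability at least $1/4$. So $\E\mathsf h\ge P/4$, and the risk is at least $c\delta^2$, as claimed.

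Suppose now that $M\le\sqrt N$, so that $k=M$ and $s_i=\sqrt M$. Given row $i$, the number of neighbors it shares with another row is a sum of independent Bernoulli variables with total mean at most $k/n$. Its second moment is at most $k/n+k^2/n^2$. Thus
\[
\E\kappa\le1+N\Big(\frac1{kn}+\frac1{n^2}\Big)\le21,\qquad\P(\kappa>200)<\frac18.
\]
Since $\mathsf h\le P$, we get $\E[\mathsf h;\ \kappa\le200]\ge P/8$. This proves the restricted bound.
\end{proof}

\subsection{Exact fits by incorrect kernels}
\begin{proof}[Proof of Proposition \ref{prop:ls}]
Fix $i$. The $N-1$ vectors $(\Psi(X_j^m-X_i^m))_m\in\R^M$, $j\ne i$, are i.i.d., symmetric and absolutely continuous. By Wendel's theorem \cite{Wendel}, they lie in a common half-space through the origin with probability
\[
\P\big(\mathrm{Bin}(N-2,\tfrac12)\le M-1\big)\le e^{-(N-2)/8}.
\]
Otherwise they positively span $\R^M$. The nonnegative coefficient vectors that represent $(Y_i^m)_m$ then form a nonempty, convex, unbounded set. This set contains a vector of every sufficiently large Euclidean norm $R$. Dividing that vector by $R$ gives row $i$ of $\ba'$. A union bound over $i$ finishes the proof.
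\end{proof}

\end{document}
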